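# Finite Convergence without Weak Sharpness for Continuous Monotone Variational Inequality Problems with a Solution in a Known Finite Set

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study variational inequality problems in $\mathbb R^n$ whose mapping is continuous and monotone, and which have a solution in a known finite set $V$, such as the vertex set of a polytope. We prove that a randomized algorithm reaches an exact solution after $O(n\log^3 n\,\log|V|)$ evaluations of the mapping in expectation, and a deterministic algorithm after $O(n^5\log n\,\log|V|)$ evaluations. No weak sharpness, non-degeneracy, error bound or Lipschitz condition is assumed. The randomized bound is optimal up to a power of $\log n$ when $|V|\ge n$. For vertex solutions on polytopes given by $m\ge 2n$ inequalities, the worst-case number of evaluations is $n^2\log m$ up to powers of $\log n$, whether or not weak sharpness holds. Without continuity, or with pseudo-monotonicity in place of monotonicity, exponentially many evaluations are needed on the cube. Only evaluations are counted, and arithmetic is exact.

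**Keywords:** variational inequality problem; feasible solution sequence; weak sharpness; finite convergence; oracle complexity

## 1. Introduction

Equilibrium conditions in optimization, games and mechanics are commonly written as a variational inequality problem (VIP). Given a closed convex set $S\subset\mathbb R^n$ and a mapping $F:S\to\mathbb R^n$, the problem $VIP(F,S)$ asks for $\bar x\in S$ with

$$\langle F(\bar x),x-\bar x\rangle\ge 0,\quad \forall x\in S.$$

Its solution set is denoted by $\bar S$.

The theory of finite convergence asks when a feasible solution sequence actually enters $\bar S$. Rockafellar [1], Polyak [2] and Ferris [3] obtained finite termination from sharpness conditions, and Burke and Moré [4] from non-degeneracy. Marcotte and Zhu [5] and Xiu and Zhang [6] treated weak sharp solution sets of VIP. Zhao, Wang and Zhang [7] pointed out that weak sharpness often fails, and introduced augmented weak sharpness. It has two parts: (a) $\bar S$ is sharp with respect to an auxiliary mapping $H$, and (b) an asymptotic inequality ties $H$ to $F$ along the sequence. Under both, finite convergence is equivalent to convergence of the projected residual $P_{T_S(x^k)}(-F(x^k))$ to zero.

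A different approach uses cutting planes. Suppose a finite set $V$ contains a solution, and each evaluation strictly separates the current point from $\bar S$. Then the centerpoint method needs $O(n\log|V|)$ evaluations; see Basu and Oertel [8] and Har-Peled and Jones [9]. Jiang [10] obtained better bounds for convex functions with integral minimizers. Strict separation holds for convex minimization and for weak sharp monotone problems. It fails for general monotone problems, where cutting plane methods give approximate solutions [11].

Part (a) of the definition in [7] concerns only the position of $\bar S$ in $S$. This suggests a question. If a monotone problem has a solution at a vertex, but $F$ is arbitrarily degenerate there, can an exact solution still be reached with few evaluations? Testing all vertices may take exponentially many, and to our knowledge no polynomial bound was known.

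We show that, for continuous monotone problems with a solution in a known finite set $V$, sharpness is almost irrelevant to the worst-case number of evaluations. An expected $O(n\log^3 n\log|V|)$ evaluations suffice (Theorem 2), and $O(n^5\log n\log |V|)$ suffice deterministically (Theorem 3). Randomized algorithms cannot improve the first bound by more than a power of $\log n$, even on smooth, strongly monotone problems with a strongly non-degenerate solution (Theorem 4). Continuity and monotonicity are both needed (Theorem 5).

The proof has two main steps. First, where cutting planes give no information, the projected residual turns out to be a convex function (Theorem 1). Only its values can be observed, and the usual simulation of one cut by function values costs at least order $n$ evaluations [12,13]. Second, we show that $O(\log^3 n)$ values on average give the progress guaranteed by one centerpoint cut.

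Several tools are borrowed. Radial isotropic position goes back to Barthe [14] and Forster [15], and Hopkins, Kane, Lovett and Mahajan [16] used it on a heavy subspace for point location. Recovery by $\ell_1$ minimization in a tight frame follows Candès, Eldar, Needell and Randall [17]. The deterministic algorithm adapts the pyramid search of Nemirovski and Yudin [18] and Protasov [12].

In Section 2 we explain the obstacle and prove the convexity theorem. Section 3 contains the finite convergence results, and Section 4 the lower bounds.

We use the following notation. The closed unit ball is $B$, the relative interior is $\operatorname{ri}$, and $a_+=\max\{a,0\}$. For a closed convex set $C$, the symbols $P_C$, $T_C(x)$, $N_C(x)$ and $C^\circ$ denote the projection, tangent cone, normal cone and polar cone. The mapping $F$ is *monotone* if $\langle F(x)-F(y),x-y\rangle\ge0$ on $S\times S$. It is *pseudo-monotone* if $\langle F(y),x-y\rangle\ge0$ implies $\langle F(x),x-y\rangle\ge0$. The solution set of a continuous monotone problem is closed and convex (Theorem 2.3.5 in [19]). Throughout, $n\ge2$ and $|V|\ge2$, and constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

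## 2. The Convexity of the Projected Residual

We first fix what is counted and recall the classical assumptions.

**Definition 1.** *An algorithm generates a sequence $\{x^k\}\subset S$. It chooses $x^k$ using $S$, $V$, the values $F(x^1),\dots,F(x^{k-1})$ and, if it is randomized, its own random choices. Its cost is the first $k$ with $x^k\in\bar S$.*

Whether $x^k\in\bar S$ can be read from $F(x^k)$. The algorithm can then stop, or repeat $x^k$, so finite cost means finite convergence.

**Definition 2** (see [5,7])**.** *A closed convex solution set $\bar S$ is weak sharp if*

$$-F(\bar x)\in\operatorname{int}\bigcap_{z\in\bar S}\big[T_S(z)\cap N_{\bar S}(z)\big]^\circ,\quad\forall\bar x\in\bar S. \tag{1}$$

*A solution $\bar x$ is strongly non-degenerate if $-F(\bar x)\in\operatorname{int}N_S(\bar x)$.*

For a unique solution the two notions agree. Suppose $F$ is monotone and (1) holds. Let $\bar x\in\bar S$ and $x\in S\setminus\bar S$. Then $\langle F(\bar x),x-P_{\bar S}(x)\rangle>0$, and hence

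$$\langle F(x),x-\bar x\rangle\ge\langle F(\bar x),x-\bar x\rangle>0. \tag{2}$$

So weak sharpness has two effects. The set $\bar S$ contains the face of $S$ on which $\langle F(\bar x),\cdot\rangle$ is minimal, and every evaluation outside $\bar S$ gives a strict cut. In the next example the solution is a vertex, but the cuts reveal almost nothing.

**Example 1.** Write points of $S=[0,1]^{n-1}\times[0,1]$ as $(u,s)$. Fix $\bar u\in\{0,1\}^{n-1}$ and $0<\omega<1/2$. The function $q(u)=\sum_i|u_i-\bar u_i|$ is affine on the cube. Put

$$\psi(s)=s(1-s/\omega)_+^2,\qquad \chi(s)=2n\min\{s/\omega,1\},$$

$$F(u,s)=\big(\psi(s)\nabla q,\ \chi(s)-\psi'(s)q(u)\big).$$

Then $F=(\nabla_u\Lambda,-\partial_s\Lambda)$ for $\Lambda(u,s)=\psi(s)q(u)-\int_0^s\chi$. This function is affine in $u$. It is concave in $s$, because $\psi''\le2/\omega$ on $(0,\omega)$ and $0\le q\le n$. Hence $F$ is monotone. It is also Lipschitz.

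We have $F(u,0)=(0,-q(u))$, and $F(u,s)=(0,2n)$ for $s\ge\omega$. A solution with $0<s<\omega$ would have $u=\bar u$, but then the last component of $F$ is positive. So $(\bar u,0)$ is the only solution. It is not weak sharp, since $F(\bar u,0)=0$.

Apart from the solution and the arbitrarily thin layer $0<s<\omega$, the direction of $F$ does not depend on $\bar u$.

In this example the length of $F$ on the facet $s=0$ is a convex function that vanishes at the solution. The next theorem shows that monotonicity and continuity always provide such a function.

**Theorem 1.** *Let $F$ be continuous and monotone. Let $E$ be an affine subspace that is the affine hull of $S\cap E$, and fix $\hat x\in\operatorname{ri}(S\cap E)$. Put*

$$Z=\{u\in S\cap E:\ F(u)\perp E-E\},\qquad h(u)=\|P_{T_S(\hat x)}(-F(u))\|.$$

*If $Z$ meets $\operatorname{ri}(S\cap E)$, then $Z$ is convex, $h$ is convex on $Z$, and*

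$$\bar S\cap E=\{u\in Z:\ h(u)=0\}.$$

**Proof of Theorem 1.** Let $Z'$ be the solution set of $VIP(F,S\cap E)$. It is convex and contains both $Z$ and $\bar S\cap E$. Every point of $Z'\cap\operatorname{ri}(S\cap E)$ lies in $Z$. Take $x\in Z\cap\operatorname{ri}(S\cap E)$. For $u\in Z'$, the segment $(u,x]$ lies in $Z'\cap\operatorname{ri}(S\cap E)$, so $u\in Z$ by continuity. Thus $Z=Z'$.

Fix $p\in S$, points $u_1,u_2\in Z$, and a convex combination $u=\lambda_1u_1+\lambda_2u_2$. Put $x_t=u+t(p-u)$ for $0<t\le1$. Since $F(u_i)\perp u-u_i$, monotonicity gives

$$\langle F(x_t),x_t-u_i\rangle\ge\langle F(u_i),x_t-u_i\rangle=t\langle F(u_i),p-u_i\rangle .$$

Multiplying by $\lambda_i$, adding, and dividing by $t$, we obtain

$$\langle F(x_t),p-u\rangle\ge\lambda_1\langle F(u_1),p-u_1\rangle+\lambda_2\langle F(u_2),p-u_2\rangle .$$

Letting $t\downarrow0$ shows that $u\mapsto\langle F(u),u-p\rangle$ is convex on $Z$.

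For a closed convex cone $T$ we have $\|P_T(a)\|=\max_{e\in T\cap B}\langle a,e\rangle$. Also $F(u)\perp u-\hat x$ for $u\in Z$. Therefore, on $Z$,

$$h(u)=\sup\{\tau\langle F(u),u-p\rangle:\ p\in S,\ \tau\ge0,\ \tau\|p-\hat x\|\le1\}. \tag{3}$$

This is a supremum of convex functions, and it vanishes exactly when $u\in\bar S$. □

**Remark 1.** *The cone $T_S(u)$ is the same for all $u\in\operatorname{ri}(S\cap E)$. At such points, $h$ is the norm of the projected residual used in [7].*

## 3. Finite Convergence

The following is the main result.

**Theorem 2.** *Let $S\subset\mathbb R^n$ be closed and convex, and let $V\subset S$ be finite. There is a randomized algorithm whose expected cost is*

$$O\big(n\log^3n\,\log|V|\big)$$

*for every continuous monotone $F$ with $\bar S\cap V\ne\emptyset$.*

The algorithm keeps positive weights $w_v$ on $V$ and reduces the weights of points that appear not to be solutions. We write $w(D)=\sum_{v\in D}w_v$. The first lemma is known in substance [14–16], and we include its short proof.

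**Lemma 1.** *For any positive weights on $V$, there are a subspace $L\subset\mathbb R^{n+1}$ of dimension $d\ge1$ and an inner product $a\cdot b$ on $L$, with norm $|\cdot|$, that have the following property. Put $E=\{u:(1,u)\in L\}$, and for $v\in V\cap E$ put*

$$\mu_v=\frac{w_v}{w(V\cap E)},\qquad \theta_v=\frac{(1,v)}{|(1,v)|}.$$

*Then*

$$\frac{w(V\cap E)}{w(V)}\ge\frac d{n+1},\qquad g=d\sum_v\mu_v(g\cdot\theta_v)\theta_v\quad\forall g\in L. \tag{4}$$

**Proof of Lemma 1.** Place the weight $w_v$ at $\hat v=(1,v)$. Among the nonzero subspaces with the largest ratio of weight to dimension, let $L$ have least dimension. The first assertion follows. Moreover, $\mu(L')<\dim L'/d$ for every nonzero proper subspace $L'\subset L$.

Consider $\Psi(Q)=\sum_v\mu_v\ln\langle Q\hat v,\hat v\rangle$ on the positive definite operators on $L$ with determinant one. Take a sequence of such operators with eigenvalues $e^{a_1}\le\dots\le e^{a_d}$ and $a_d-a_1\to\infty$. Along a subsequence, orthonormal eigenvectors converge to $e_1,\dots,e_d$. Let $L_i=\operatorname{span}(e_1,\dots,e_i)$.

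For $\hat v\in L_i\setminus L_{i-1}$ we have $\ln\langle Q\hat v,\hat v\rangle\ge a_i-\mathrm{const}$. Since $\sum a_i=0$, summation by parts gives

$$\Psi(Q)\ge\sum_{i<d}\Big(\frac id-\mu(L_i)\Big)(a_{i+1}-a_i)-\mathrm{const}\to\infty .$$

So $\Psi$ has a minimizer $Q$. Put $a\cdot b=\langle Qa,b\rangle$. Stationarity says that $\sum_v\mu_v(A\theta_v)\cdot\theta_v=0$ for every traceless $A$ that is self-adjoint for this inner product. Hence $\sum_v\mu_v\theta_v\otimes\theta_v$ is a multiple of the identity. Its trace is one, which proves (4). □

We record three consequences. Put

$$c=\sum_v\mu_v\theta_v,\qquad |g|_1=d\sum_v\mu_v|g\cdot\theta_v|.$$

By (4), $|g|\le|g|_1$.

*Positive mass.* Let $g\ne0$ and $g\cdot c\ge-|g|/(2d)$. Then

$$d\sum_v\mu_v(g\cdot\theta_v)_+\ge\frac{|g|_1}4,\qquad \mu\Big\{v:\ g\cdot\theta_v\ge\frac{|g|}{8d}\Big\}\ge\frac1{8d}. \tag{5}$$

Indeed, the first expression equals $(|g|_1+d\,g\cdot c)/2$. The second inequality follows from the first and from $g\cdot\theta_v\le|g|\le|g|_1$.

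*Ordinary cuts.* If $y\in L$ and $|y-c|<1/d$, then (4) gives

$$y=\sum_v\mu_v\big(1+d(y-c)\cdot\theta_v\big)\theta_v,$$

with all coefficients positive. The vectors $\theta_v$ span $L$. Hence $y$ is a positive multiple of $(1,u(y))$ for a point $u(y)\in\operatorname{ri}(S\cap E)$. To *evaluate at $y$* will mean to evaluate $F$ at $u(y)$. Define $Z$ and $h$ as in Theorem 1, with $\hat x=u(c)$.

Suppose $|y-c|\le1/(2d)$ and $x=u(y)\notin Z$. The functional $(t,a)\mapsto\langle F(x),a-tx\rangle$ is nonzero on $L$ and vanishes at $y$, so (5) applies to it. Together with monotonicity, this shows that

$$D=\{v\in V\cap E:\langle F(x),v-x\rangle>0\}\quad\text{satisfies}\quad \mu(D)\ge\frac1{8d},\quad D\cap\bar S=\emptyset. \tag{6}$$

*The degenerate case.* Define $\varphi:L\to[0,\infty]$ by

$$\varphi\big(t(1,u)\big)=t\,h(u)\quad(t>0,\ u\in Z),\qquad\varphi=+\infty\ \text{ elsewhere}. \tag{7}$$

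An evaluation at $y$ reveals $\varphi(y)$. Suppose $u(y)\in Z$ for some $y$ with $|y-c|<1/d$. By Theorem 1, $\varphi$ is then convex and positively homogeneous, and $\varphi(\theta_v)=0$ for every solution $v\in V\cap E$.

The next lemma replaces the computation of a subgradient $g$ of $\varphi$. A *sign question* is a vector $z\in L$. A correct answer is a true statement chosen from "$g\cdot z\le0$" and "$g\cdot z\ge0$".

**Lemma 2.** *There are absolute constants $N_0,C_1\ge1$ with the following property. In the setting of Lemma 1, let $N\ge\max\{d,N_0\}$ and let $s$ be an integer with $1\le s\le N^2$. There is a randomized procedure that asks $O(s\log^2N)$ sign questions and returns a set $D\subset V\cap E$. Its questions come from a list of at most $N^{12}$ vectors that does not depend on the answers. If the answers are correct for a fixed $g\neq0$, then for each $v\in V\cap E$:*

*(i) if $g\cdot\theta_v\le0$, then $\Pr(v\in D)\le N^{-3}$;*

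*(ii) if $g\cdot\theta_v\ge C_1|g|_1/s$, then $\Pr(v\in D)\ge1/2$.*

**Proof of Lemma 2.** We use two standard facts about independent standard Gaussian vectors $\gamma,\gamma_1,\dots,\gamma_t$. By the matrix deviation inequality (Theorem 9.1.1 in [20]), every bounded set $K$ satisfies

$$\mathbb E\sup_{x\in K}\Big|\Big(\sum_{i\le t}(\gamma_i\cdot x)^2\Big)^{1/2}-\sqrt t\,|x|\Big|=O\Big(\mathbb E\sup_{x\in K}|\gamma\cdot x|\Big). \tag{8}$$

By Bernstein's inequality (Corollary 2.8.3 in [20]), there is an absolute $c_0>0$ such that, for fixed $a,b$ and $0<\varepsilon\le1$,

$$\Pr\Big(\Big|\frac1t\sum_{i\le t}(\gamma_i\cdot a)(\gamma_i\cdot b)-a\cdot b\Big|>\varepsilon|a||b|\Big)\le2e^{-c_0t\varepsilon^2}. \tag{9}$$

Take $t=s\lceil C_0\ln N\rceil$, with $C_0\ge1$ so large that the right side of (9) is at most $N^{-4}$ for $\varepsilon=1/(2\sqrt s)$. Put $\delta=N^{-4}$, and draw independent standard Gaussian vectors $\gamma_0,\dots,\gamma_{2t}$ in $L$.

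*Step 1: measurements.* Ask the question $\gamma_0$, and change the sign of $\gamma_0$ if necessary so that $g\cdot\gamma_0>0$. The assertions are invariant under positive scaling of $g$, so we may normalize $g\cdot\gamma_0=1$. Then $1/|g|$ is the absolute value of a standard normal variable. Outside an event of probability $O(N^{-4})$,

$$N^{-1}\le|g|\le N^4,\qquad |g\cdot\gamma_i|\le N^5\quad(1\le i\le2t).$$

We work outside this event. In particular, $\delta\le|g|_1/s$.

The question $\gamma_i-a\gamma_0$ compares $g\cdot\gamma_i$ with the number $a$. Bisection on $[-N^5,N^5]$ therefore gives $b_i$ with $|b_i-g\cdot\gamma_i|\le\delta$ after $O(\log N)$ questions. At most $4N^9$ values of $a$ can occur. So the list of possible questions has at most $N^{12}$ members when $N_0$ is large. Almost surely none of them is orthogonal to $g$, so $b_i$ is determined by $\gamma_0$ and $\gamma_i$.

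*Step 2: a first estimate.* Let $\hat g$ minimize $|x|_1$ subject to $|x\cdot\gamma_i-b_i|\le\delta$ for $1\le i\le t$. If this system is infeasible, put $\hat g=0$. Let $e=g-\hat g$. Outside the exceptional event $g$ is feasible, so $|e|_1\le2|g|_1$ and $|e\cdot\gamma_i|\le2\delta$ for $1\le i\le t$.

Let $K=\{x:|x|_1\le1\}$ and $\lambda=\sqrt{2\ln N}$. For $x\in K$ we have $|x\cdot\theta_v|\le1$, so (4) gives

$$|\gamma\cdot x|\le d\sum_v\mu_v|\gamma\cdot\theta_v|\,|x\cdot\theta_v|\le \lambda+d\sum_v\mu_v\big(|\gamma\cdot\theta_v|-\lambda\big)_+ .$$

The expectation of the right side is at most $\lambda+de^{-\lambda^2/2}\le \lambda+1$. By (8) and Markov's inequality, outside a further event of probability $1/4$,

$$|e|\le2\delta+O\big(\sqrt{\ln N/t}\,\big)|e|_1=O\big(|g|_1/\sqrt s\big). \tag{10}$$

*Step 3: correction.* For $t<i\le2t$ put $r_i=b_i-\hat g\cdot\gamma_i$, so that $|r_i-e\cdot\gamma_i|\le\delta$. Define

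$$\sigma=\Big(\frac1t\sum_{i>t}r_i^2\Big)^{1/2},\qquad X_v=\hat g\cdot\theta_v+\frac1t\sum_{i>t}r_i(\gamma_i\cdot\theta_v),\qquad\tau=\frac\sigma{\sqrt s}+3\delta .$$

The procedure returns $D=\{v:X_v>\tau\}$.

Fix $v$. The vectors $\gamma_i$ with $i>t$ are independent of $e$. Apply (9), with $\varepsilon=1/(2\sqrt s)$, to the pairs $(e,e)$, $(e,\theta_v)$ and $(\theta_v,\theta_v)$. Outside an event of probability $3N^{-4}$, we get $|e|\le2(\sigma+\delta)$, $\sigma\le2|e|+\delta$, and

$$|X_v-g\cdot\theta_v|\le\frac{|e|}{2\sqrt s}+2\delta\le\tau .$$

This does not use (10), and it proves (i) when $N_0$ is large. If (10) also holds, then

$$2\tau\le4|e|/\sqrt s+8\delta<C_1|g|_1/s$$

for a suitable $C_1$. This proves (ii). □

**Proof of Theorem 2.** Let $N$ be the larger of $n+1$ and a sufficiently large absolute constant. Put $J=\lfloor2\log_2N\rfloor$ and $\rho=N^{-17}$. Start with all weights equal to one, and repeat the following stage.

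1. Apply Lemma 1. Draw $y$ uniformly from the ball $\{y\in L:|y-c|\le1/(2d)\}$ and evaluate at $y$. If $u(y)\in\bar S$, stop.
2. If $u(y)\notin Z$, let $D$ be the set in (6).
3. If $u(y)\in Z$, choose $j\in\{1,\dots,J\}$ with probability $2^{-j}$ and obtain $D$ from Lemma 2 with $s=2^j$. With the remaining probability, put $D=\emptyset$. To answer a question $z$, scale it so that $|z|=1$ and evaluate at $y+\rho z$. Answer "$\le0$" if $\varphi(y+\rho z)\le\varphi(y)$, and "$\ge0$" otherwise.
4. Halve the weights of the points of $D$.

All evaluations are made at distance less than $1/d$ from $c$, so they are feasible. Given the past, the expected number of evaluations in a stage is at most

$$1+\sum_{j=1}^J2^{-j}\,O(2^j\log^2N)=O(\log^3N). \tag{11}$$

*The answers are correct with high probability.* Suppose step 3 can occur. Then $\varphi$ is convex, and it does not depend on $y$. The boundary of its domain has measure zero. So in step 3, almost surely $y$ is interior to the domain, and $\varphi$ has a subgradient $g$ at $y$. By homogeneity, $g\cdot y=\varphi(y)>0$ and $g\cdot a\le\varphi(a)$ for all $a\in L$. Consequently,

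$$g\ne0,\qquad g\cdot c\ge-\frac{|g|}{2d},\qquad g\cdot\theta_v\le0\quad\forall v\in V\cap E\cap\bar S. \tag{12}$$

By the subgradient inequality, the answer "$\le0$" is always correct for $g$. The answer "$\ge0$" is correct whenever $\varphi(y-\rho z)\le\varphi(y)$. Thus a wrong answer requires $y$ to lie in

$$Y_z=\{y:\ \varphi(y)<\varphi(y+\rho z)\ \text{ and }\ \varphi(y)<\varphi(y-\rho z)\}.$$

If $y$ and $y'=y+az$ both lay in $Y_z$ with $a>\rho$, convexity would give both $\varphi(y')>\varphi(y)$ and $\varphi(y)>\varphi(y')$. So $Y_z$ meets each line parallel to $z$ in a set of length at most $\rho$.

For a $d$-dimensional ball of radius $r$, the ratio of the volume of a central hyperplane section to the volume of the ball is at most $d/(2r)$. Hence $\Pr(y\in Y_z)\le d^2\rho$. The list of possible questions can be drawn in advance, independently of $y$. Therefore a stage contains a wrong answer with probability at most $N^{12}d^2\rho\le N^{-3}$.

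*Each stage makes progress.* Fix $\bar v\in V\cap\bar S$. Put $\Phi=1+\ln(w(V)/w_{\bar v})$ while the algorithm runs, and $\Phi=0$ after it stops. A stopping stage has $\Delta\Phi\le-1$. Any other stage has $|\Delta\Phi|\le\ln2$ and, by (4),

$$\Delta\Phi\le-\frac{d\,\mu(D)}{2N}+\mathbf 1_{\{\bar v\in D\}}. \tag{13}$$

In step 2, (6) gives $\Delta\Phi\le-1/(16N)$.

Now fix $y$ leading to step 3, and suppose for the moment that every wrong answer is replaced by a correct one. By (12) and Lemma 2(i), $\Pr(\bar v\in D)\le N^{-3}$. This also holds trivially if $\bar v\notin E$.

Put $a_v=(g\cdot\theta_v)_+/(C_1|g|_1)\le1$. If $a_v\ge2^{-J}$, then some $j\in\{1,\dots,J\}$ satisfies $a_v/2\le2^{-j}\le a_v$. Lemma 2(ii) therefore gives, for every $v\in V\cap E$,

$$\Pr(v\in D)\ge\frac{a_v-2^{-J}}4 .$$

Summing and using (5), we find

$$d\,\mathbb E\mu(D)\ge\frac14\Big(\frac1{4C_1}-\frac2N\Big)\ge\frac1{32C_1}.$$

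Replacing wrong answers changes the expectation of $\Delta\Phi$ over the whole stage by at most $2N^{-3}$. Combining the three cases, every stage satisfies, given the past,

$$\mathbb E\,\Delta\Phi\le-\frac1{64C_1N}+3N^{-3}\le-\frac1{128C_1N}.$$

Since $\Phi\ge0$ and initially $\Phi=1+\ln|V|$, the expected number of stages is at most $128C_1N(1+\ln|V|)$. Together with (11), this proves the theorem. □

Randomization is not needed for a polynomial bound.

**Theorem 3.** *Under the assumptions of Theorem 2, there is a deterministic algorithm with cost $O(n^5\log n\,\log|V|)$.*

**Proof of Theorem 3.** At each stage, apply Lemma 1 with equal weights on the remaining points of $V$. We show that $O(n^4\log n)$ evaluations yield either a solution or a set $D$ of non-solutions with $\mu(D)\ge1/(8d)$. By (4), deleting $D$ removes at least a fraction $1/(8n+8)$ of the remaining points. No solution is ever deleted, so the theorem follows.

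If $d=1$, test the single remaining point in $E$. Let $d\ge2$, $r=1/(4d)$ and $\delta=1/(8d^{3/2})$. All evaluations below are within distance $r$ of $c$. If one gives a solution, we stop. If one gives a point outside $Z$, we use (6). So assume that neither happens.

Evaluate at the $2d$ vertices of a regular cross-polytope with center $c$ and circumradius $r$. Let $y$ be a vertex with the largest value $M=\varphi(y)>0$. By convexity and homogeneity, $\varphi<M$ in the interior of the cross-polytope. In particular, this holds at distance less than $r/\sqrt d$ from $c$.

Given $y$ with $\varphi(y)\ge M$, put $R=|y-c|$ and $e_1=(y-c)/R$. Complete $e_1$ to an orthonormal basis, and evaluate at

$$y_i^\pm=y+R(-\delta^2e_1\pm\delta e_i),\qquad i=2,\dots,d.$$

If one of these points has value at least $M$, replace $y$ by it and repeat. Each replacement multiplies $R^2$ by $1-\delta^2+\delta^4$, while $R\ge r/\sqrt d$ throughout. So after $O(d^3\log d)$ rounds, $\varphi<M$ on $K=\operatorname{conv}\{y_i^\pm\}$.

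Let $\theta$ be a unit vector with $\theta\cdot e_1\ge1/(8d)=\delta\sqrt d$. Put $\lambda=R\delta^2/(\theta\cdot e_1)$. Then $\lambda\sum_{i\ge2}|\theta\cdot e_i|\le R\delta$, so $y-\lambda\theta\in K$ and

$$\varphi(y-\lambda\theta)<\varphi(y).$$

By subadditivity this is impossible when $\varphi(\theta)=0$. Hence $D=\{v:\theta_v\cdot e_1\ge1/(8d)\}$ contains no solution.

By homogeneity it is also impossible for $\theta=-y/|y|$. Since $|y|\le2$, we get $y\cdot e_1\ge-1/(4d)$, and so $c\cdot e_1\ge-1/(2d)$. Now (5) gives $\mu(D)\ge1/(8d)$. □

By Theorem 2, we obtain the following corollaries.

**Corollary 1.** *Let $S$ be a polyhedron given by $m\ge n$ inequalities, and let $F$ be continuous and monotone. If $\bar S$ contains a nonempty face of $S$, for example a vertex, then a solution can be reached with expected cost $O\big(n^2\log^3n\,\log(2m/n)\big)$.*

**Proof of Corollary 1.** Let $V$ contain one point of each minimal face. Such a face is determined by at most $n$ of the inequalities, so $|V|\le(em/n)^n$. □

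By (2), Corollary 1 includes all weak sharp continuous monotone problems on polyhedra. The next corollary uses part (a) of augmented weak sharpness with a constant auxiliary mapping, and omits part (b).

**Corollary 2.** *Let $S$ be compact and convex, let $F$ be continuous and monotone, and let $\alpha\in(0,1]$ be given. Suppose that some unknown unit vector $H$ satisfies*

$$\alpha B\subset H+\big[T_S(z)\cap N_{\bar S}(z)\big]^\circ,\quad\forall z\in\bar S.$$

*Then a solution can be reached with expected cost $O\big(n^2\log^3n\,\log(3/\alpha)\big)$.*

**Proof of Corollary 2.** For $x\in S\setminus\bar S$ and $z=P_{\bar S}(x)$, we have $x-z\in T_S(z)\cap N_{\bar S}(z)$. Hence $\langle H,x-z\rangle\ge\alpha\|x-z\|$. So if $\|p-H\|<\alpha$, every minimizer of $\langle p,\cdot\rangle$ on $S$ lies in $\bar S$.

Take a maximal set of unit vectors $p$ with mutual distances at least $\alpha$. It has at most $(3/\alpha)^n$ members, and one of them satisfies $\|p-H\|<\alpha$. Let $V$ contain one minimizer for each $p$. □

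**Corollary 3.** *Let $f:\mathbb R^n\to\mathbb R$ be convex. Suppose its minimum $f^*$ on $S$ is known and is attained in a known finite set $V\subset S$. Then a minimizer can be found from an expected $O(n\log^3n\log|V|)$ values of $f$, without subgradients.*

**Proof of Corollary 3.** Repeat the proof of Theorem 2 with $Z=S\cap E$ and $h=f-f^*$ in (7). Step 2 never occurs. □

## 4. Lower Bounds

We first show that the classical assumptions cannot improve the worst case of Theorem 2 or Corollary 1 by more than a power of $\log n$. Call a problem on a polytope *regular* if $F$ is the gradient of a strongly convex $C^\infty$ function and its unique solution is a strongly non-degenerate vertex.

**Theorem 4.** *Let $n\ge8$.*

*(1) For each $M\ge n$, there is a polytope in $\mathbb R^n$ with at most $M$ vertices on which every randomized algorithm has expected cost $\Omega(n\log M/\log n)$ for some regular problem.*

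*(2) For each $m\ge2n$, there is a polytope in $\mathbb R^n$ given by at most $m$ inequalities on which every randomized algorithm has expected cost $\Omega(n^2\log m/\log^3n)$ for some regular problem.*

**Proof of Theorem 4.** Let $d\ge4$ and $\varepsilon=1/(10d)$. Let $l_1,\dots,l_K\in\{1,\dots,d\}$ be a random sequence in which each term, given the earlier ones, is uniform on a set of at least $d/2$ values. Suppose we have a polytope $S$ and a linear map $z:\mathbb R^n\to\mathbb R^d$ such that each possible sequence has a vertex $v$ with

$$0\le z(v)-\sum_{i=1}^K\varepsilon^ie_{l_i}\le\varepsilon^{K+1}\quad\text{componentwise}, \tag{14}$$

where $e_l$ are the coordinate vectors. We prove the lower bound $Kd/9$ in this situation, and then construct $S$.

*Step 1: a piecewise affine problem.* Define affine functions by

$$y^i(x)=\varepsilon^{-i}\Big(z(x)-\sum_{j<i}\varepsilon^je_{l_j}\Big),\qquad a_{i,l}=y^i_l-\frac1{4d}\quad(1\le l\le d),\qquad a_{i,0}=\frac12-\sum_{l=1}^dy_l^i .$$

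For a given $i$, they depend only on $l_1,\dots,l_{i-1}$, and $\sum_{l=0}^da_{i,l}=1/4$. By (14), the components of $y^i(v)-e_{l_i}$ lie in $[0,2\varepsilon]$. Hence $a_{i,l}(v)<0$ for all $l\ne l_i$.

Choose $p_v$ with $-p_v\in\operatorname{int}N_S(v)$, and put $a_*(x)=\langle p_v,x-v\rangle$. Let $A\ge1$ bound the absolute values of all these functions on $S$, over all sequences, and put $\eta=1/(8dA)$.

List the functions $\eta^ia_{i,l}$ with $l\ne l_i$ in lexicographic order of $(i,l)$, followed by $\eta^{K+1}a_*$. Call them $\lambda_1,\lambda_2,\dots$. Let $G(x)$ be the gradient of the first one that is maximal at $x$. Then $G(v)=\eta^{K+1}p_v$. Fix $\beta>0$ so small that $-G(v)-\beta v\in\operatorname{int}N_S(v)$ for every sequence. We first give the algorithm the answers $G(x)+\beta x$.

*Step 2: reduction to guessing.* Let $l(i,x)$ be the first maximizer of $a_{i,l}(x)$ over all $l\in\{0,\dots,d\}$. Suppose $l(i,x)\ne l_i$. Then the corresponding function is in the list, and its value is at least $\eta^i/(4d+4)$. This exceeds the values of all listed functions carrying a higher power of $\eta$. So $G(x)$ is determined by $x$ and $l_1,\dots,l_{i-1}$.

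The answers can therefore be simulated by a player who guesses $l_1,l_2,\dots$ in order and is told only whether each guess is right. For a query $x$, the player guesses $l(i,x)$ for the first unknown term $l_i$. After a right guess the player proceeds to the next term. After a wrong guess, or once all terms are known, the player can answer the query.

Each query causes at most one wrong guess. Since $l(i,v)=l_i$ for all $i$, every term is known once $v$ has been queried. Guessing a value that is uniform on at least $d/2$ possibilities takes, in expectation, at least $(d/2-1)/2\ge d/8$ wrong guesses. So the expected number of queries needed to reach $v$ is at least $Kd/8$.

*Step 3: smoothing.* Convolve $\max_j(\lambda_j-j\omega)$ with a smooth probability density supported in $\omega^2B$, and add $\beta\|x\|^2/2$. The result $f_\omega$ is $C^\infty$ and strongly convex.

Fix $x\in S$. For small $\omega>0$, the first maximal $\lambda_j$ exceeds the others at $x$ by at least $\omega$ after the shifts. Hence $\nabla f_\omega(x)=G(x)+\beta x$ for all sufficiently small $\omega$.

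In particular, $VIP(\nabla f_\omega,S)$ is regular with solution $v$ for small $\omega$. Also, any finite part of a run from Step 2 is reproduced when $\omega$ is small enough. By Fatou's lemma, some small $\omega$ and some sequence give expected cost at least $Kd/9$.

*Step 4: the polytopes.* For (1), take $d=n-1$ and $K=\lfloor\log_dM\rfloor$, with independent uniform $l_i$. Let $S$ be the convex hull of the points $(z,\|z\|^2)$ with $z=\sum_i\varepsilon^ie_{l_i}$. These $d^K\le M$ points are all vertices, and (14) holds.

For (2), first suppose $m\ge n^2$. Put $d=2\lfloor n/4\rfloor$, and let $R\ge1$ be the largest integer with $d^{R+1}\le m/2$. Take $K=Rd/2$. Split the indices into $R$ consecutive blocks of length $d/2$, and draw the $l_i$ uniformly without repetition inside each block.

Each coordinate of $\sum_i\varepsilon^ie_{l_i}$ then lies in a fixed set $W$ of $(d/2+1)^R\le d^R$ numbers. Let $S$ be the product of $[0,1]^{n-2d}$ and $d$ copies of the polygon $\operatorname{conv}\{(a,a^2):a\in W\}$. Let $z$ list the first coordinates of the polygons. Then (14) holds, at most $d^{R+1}+2n\le m$ inequalities are used, and $Kd=\Omega(n^2\log m/\log n)$.

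Finally, suppose $2n\le m<n^2$. Let $b\ge2$ be the largest integer with $b2^b\le n$. Put $d=2^b$ and $K=d/2$, and draw the $l_i$ uniformly without repetition. Consider the deformed cube

$$\{y\in\mathbb R^b:\ \varepsilon^{2^{r-1}}y_{r-1}\le y_r\le y_{r-1},\ r=1,\dots,b\},\qquad y_0=1.$$

At its vertices, $y_b$ takes all the values $1,\varepsilon,\dots,\varepsilon^{d-1}$. Let $S$ be the product of $[0,1]^{n-bd}$ and $d$ such cubes, and let $z$ list their last coordinates. Giving coordinate $l_i$ the value $\varepsilon^i$, and every unused coordinate the value $\varepsilon^{d-1}$, yields (14). There are $2n$ inequalities, and

$$Kd=\Omega(n^2/\log^2n)=\Omega(n^2\log m/\log^3n).\qquad\square$$

Under weak sharpness, the strict cut in (2) needs only pseudo-monotonicity. Without weak sharpness, both hypotheses of Theorem 1 are essential.

**Theorem 5.** *Let $n\ge3$ and $S=[0,1]^n$. In each of the following classes, every randomized algorithm has expected cost at least $2^{n-4}$ for some problem whose unique solution is a vertex:*

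*(1) Lipschitz pseudo-monotone mappings;*

*(2) monotone mappings, not assumed continuous.*

**Proof of Theorem 5.** Use the notation of Example 1. Put $G(u,s)=(0,1)$ for $s>0$ and $G(u,0)=(0,-1)$. Run the algorithm for $2^{n-3}$ steps with the answers $G$.

Choose $\omega<1/2$ so small that a query with $0<s<\omega$ occurs with probability at most $1/4$. A given query satisfies $q(u)<\omega$ for at most one of the $2^{n-1}$ choices of $\bar u$. So for some $\bar u$, such a query occurs with probability at most $1/4$. With probability at least $1/2$, the run avoids

$$U=\{0<s<\omega\}\cup\{q(u)<\omega\}.$$

It remains to find, in each class, a mapping that equals $G$ outside $U$ and has the unique solution $(\bar u,0)\in U$.

For (1), take $F/\max\{\|F\|,\omega\}$, with $F$ from Example 1. This mapping is Lipschitz. It is a monotone mapping multiplied by a positive function, so it is pseudo-monotone and has the same solution as $F$.

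For (2), change $G$ at the single point $(\bar u,0)$, giving it the value $0$ there. The result is monotone, and this point is its only solution. □

**Remark 2.** *The same proof shows that a method using only the direction of $F$ needs exponentially many evaluations on Example 1. So the use of the size of the residual in Section 3 cannot be avoided.*

## 5. Conclusions

A continuous monotone VIP with a solution in a known finite set can be solved exactly with a number of evaluations polynomial in $n$ and $\log|V|$, however degenerate the problem is. For vertex solutions on polytopes with $m\ge2n$ inequalities, the optimal worst-case expected number is $n^2\log m$ up to powers of $\log n$, with or without weak sharpness. The reason is that the projected residual becomes convex where cutting planes stop giving information.

These bounds concern evaluations in exact arithmetic. The algorithms process the whole set $V$, so we do not claim polynomial running time when $V$ is exponentially large. We leave open the exact power of $\log n$, the best deterministic exponent, and efficient implementations for structured polytopes.
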